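\documentclass[10pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathbf{e}}

\title{Sharp utilization thresholds for periodic real-time tasks with offsets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Release offsets can prevent the simultaneous arrivals that limit static priority scheduling. We determine how much utilization they recover for large random sets of periodic tasks, with deadlines equal to periods, on a preemptive uniprocessor. Let $n$ tasks share a total utilization uniformly at random, and let their periods be drawn uniformly from $\{1,\dots,N\}$, where $N=n^{\alpha+o(1)}$ and $\alpha>0$. We prove that there is a sharp threshold at
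\[
U^*=\Bigl(\rho(\alpha)+\bigl(1-\rho(\alpha)\bigr)\tfrac{\pi}{\sqrt6}\Bigr)^{-1},
\]
where $\rho$ is Dickman's function. With high probability, below $U^*$ the rate monotonic policy with random offsets meets every deadline, and above $U^*$ no choice of offsets and static priorities does. For prescribed, distinct rational periods whose distribution has an atomless limit, the threshold equals $1$ if and only if the additive dimension of the task rates is $o(n)$. Finally, we give a model with log-uniform periods of $O(\sqrt n)$ bits and random offsets in which almost all task sets of any fixed utilization below $1$ are schedulable. If Learning With Errors is hard, every sound polynomial-time test rejects almost all of them once the utilization exceeds the Liu and Layland bound $\ln 2$.
\end{abstract}

\section{Introduction}

A designer of a real-time system needs to know how heavily a processor can be loaded before deadlines are missed. For periodic tasks with static priorities, the classical answer is due to Liu and Layland~\cite{LL}: the rate monotonic policy succeeds whenever the utilization is at most $\ln 2$. This guarantee allows for two misfortunes at once. The periods and execution times may be as bad as possible, and all tasks may release a job at the same instant.

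Average-case analysis addresses the first of these. Lehoczky, Sha and Ding~\cite{LSD} computed limiting breakdown utilizations for random task sets. Gopalakrishnan~\cite{G} proposed treating schedulability as a phase transition, with a sharp utilization threshold that could replace the worst-case bound, and asked how such thresholds can be located without experiments. In both analyses, periodic tasks are released together.

Periodic tasks need not start together. Each can be given an \emph{offset}, and it is well known that this can make a task set schedulable~\cite{Audsley,GD,Goossens}. How much it helps is harder to say. The rate monotonic order is no longer optimal, there are exponentially many ways to choose offsets, and each choice must work throughout a hyperperiod that may be exponentially long.

In this article we locate the threshold for tasks with offsets. We consider a preemptive uniprocessor and deadlines equal to periods, with the total utilization divided among $n$ tasks at random or equally. The answer depends on the arithmetic of the periods, and not only on their sizes. We prove three results.

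The first (Theorem~\ref{th:main}) concerns random integer periods. Suppose that they are uniform on $\{1,\dots,N\}$, with $N=n^{\alpha+o(1)}\to\infty$. The threshold is $1$ for $\alpha\le1$. It then falls continuously, along a curve given by Dickman's function, to the synchronous value $\sqrt6/\pi\approx0.78$. The threshold is attained by rate monotonic priorities and independent random offsets, and it cannot be exceeded by optimizing offsets and static priorities together. The theorem gives a formula for every period distribution with a bounded density on a bounded range.

The second (Theorems~\ref{th:bound} and~\ref{th:criterion}) concerns prescribed rational periods. The relevant parameter is the \emph{additive dimension} $d$, the largest number of task rates whose subset sums are all different. We prove a utilization bound in terms of $d$. For distinct periods whose distribution has an atomless limit, we show that offsets bring static priorities arbitrarily close to full utilization exactly when $d=o(n)$.

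The third (Theorem~\ref{th:hard}) shows that the true threshold and the threshold of efficient analysis can be far apart. In a model with finely specified log-uniform periods and random offsets, the true threshold is $1$. Under the Learning With Errors assumption, no sound polynomial-time test has a threshold above $\ln2$ in this model.

{\bf Motivation.} Offsets are easy to deploy because they need no change to the scheduler. Our results indicate when they pay off for large task sets, and when a search for good offsets has nothing to add to a random choice. They also support the use of thresholds for provisioning soft real-time systems, as suggested in~\cite{G}: a threshold can give a guarantee, with high probability, that efficient tests are unable to certify.

Sections~\ref{sec:model} and~\ref{sec:thresholds} describe the model and define thresholds. Section~\ref{sec:arith} expresses schedulability through sums of sawtooth functions. The three results are proved in Sections~\ref{sec:main}, \ref{sec:prescribed} and~\ref{sec:hard}. We then discuss related work (Section~\ref{sec:related}) and open problems (Section~\ref{sec:concl}).

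\section{System and task models}
\label{sec:model}

{\bf Platform model.} There is one processor of unit speed. The tasks are totally ordered by priority, and the processor always runs a pending job of the highest priority. A job stays pending until it completes. The \emph{rate monotonic} order favors shorter periods and breaks ties arbitrarily.

{\bf Task model.} Task $j\in[n]=\{1,\dots,n\}$ has a rational period $P_j>0$, an execution time $c_j>0$, a rate $\lambda_j=1/P_j$ and a utilization $u_j=c_j/P_j$. We put $U_S=\sum_{j\in S}u_j$ and $U=U_{[n]}$. The offset of task $j$ is $\theta_jP_j$, where $\theta_j\in[0,1)$ is its \emph{phase}. Jobs are released at the times $(\theta_j+m)P_j$, $m=0,1,\dots$, and each job is due at the next release of its task. By \emph{random phases} we mean independent uniform phases.

A task set is \emph{static-priority feasible} if some phases and some priority order meet all deadlines. The release patterns that we use to force misses recur in every hyperperiod, so our negative results also cover offsets longer than a period.

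{\bf Random utilizations.} Given $U$, we set $u_j=Uw_j$, where $w_j=V_j/\sum_iV_i$. The $V_j$ are independent copies of a fixed positive random variable $V$ with finite variance, and are independent of the periods. An exponential $V$ gives the uniform distribution on the simplex~\cite{BB}, and a constant $V$ gives equal utilizations. These are the two generators used for periodic tasks in~\cite{G}. We call $w_j$ the \emph{weight} of task $j$.

``With high probability'' means with probability tending to $1$ as $n\to\infty$. By the law of large numbers, with high probability
\begin{equation}\label{eq:light}
\max_j w_j\le\|w\|_2=O(n^{-1/2}).
\end{equation}

\section{Utilization thresholds}
\label{sec:thresholds}

With offsets, one may ask about the threshold of a particular method or about the threshold of the best possible design. Our definition requires the simplest method and the best design to agree.

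\begin{definition}[Sharp threshold with offsets]
A model for the periods has \emph{sharp threshold} $U^*$ if the following hold.
\begin{enumerate}
\item[(i)] For each fixed $U<U^*$, with high probability the rate monotonic policy with random phases meets all deadlines.
\item[(ii)] For each fixed $U>U^*$, with high probability the task set is not static-priority feasible.
\end{enumerate}
\end{definition}

Both statements refer to the whole infinite schedule. No task set with $U>1$ is feasible, so we assume $U\le1$ from now on.

\section{Schedulability as an arithmetic property}
\label{sec:arith}

Let $\psi(x)=\lceil x\rceil-x-\frac12$. For a set $S$ of tasks, define
\[
F_S(t)=\sum_{j\in S}c_j\,\psi(\lambda_jt-\theta_j).
\]
For $0\le s\le t$, task $j$ releases $\lceil\lambda_jt-\theta_j\rceil-\lceil\lambda_js-\theta_j\rceil$ jobs in $[s,t)$. The work that $S$ releases in this interval is therefore
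\begin{equation}\label{eq:work}
W_S[s,t)=U_S(t-s)+F_S(t)-F_S(s).
\end{equation}
Thus $F_S$ measures the departure from work arriving at a constant rate. Since work is nonnegative and $U_S\le1$,
\begin{equation}\label{eq:slope}
F_S(t)\ge F_S(s)-(t-s)\qquad(s\le t).
\end{equation}

The next lemma contains all the scheduling theory that we need. It is the usual busy period argument.

\begin{lemma}\label{lem:busy}
(a) Let $S$ contain task $k$ and all tasks of higher priority. If some $x\in(0,P_k]$ satisfies $W_S[s,s+x)\le x$ for all $s\ge0$, then task $k$ meets all its deadlines.

(b) Let every task of $S$ have higher priority than $k$. If $W_S[s,t)>t-s$, then task $k$ does not run at time $t$.
\end{lemma}

\begin{proof}
For (a), consider only $k$ and the tasks above it. Call a time \emph{clear} if all their work released before that time is complete. Let a job of $k$ be released at $t_0$, and let $s\le t_0$ be the last clear time. Some time in $(s,s+x]$ is clear. Otherwise the processor would spend $x$ time units on the work released in $[s,s+x)$ without finishing it. This clear time exceeds $t_0$ and is at most $t_0+P_k$, so the job meets its deadline.

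In (b), some job of $S$ is pending at time $t$.
\end{proof}

How large $F_S$ can become depends on which combinations of positions the tasks can reach within their periods. Additive relations among the rates restrict these combinations.

\begin{definition}[Additive dimension]
A set $D$ of tasks is \emph{dissociated} if the $2^{|D|}$ sums $\sum_{j\in A}\lambda_j$, $A\subseteq D$, are distinct. The \emph{additive dimension} of a set of tasks is the size of its largest dissociated subset.
\end{definition}

If all rates belong to $\{\lambda,2\lambda,\dots,M\lambda\}$ for some $\lambda>0$, counting the possible sums shows that the dimension $d$ satisfies
\begin{equation}\label{eq:dim}
2^d\le nM+1.
\end{equation}

Write $\e(x)=\exp(2\pi\sqrt{-1}\,x)$, and write $\|x\|$ for the distance from the real number $x$ to the nearest integer. We use Vaaler's approximation (\cite{Vaaler}; see \cite[Theorem A.6]{GK}). For each integer $J\ge1$ there are coefficients with $|a_h|\le1/(2\pi|h|)$ and $0\le b_h\le1/(2J+2)$ such that, for all real $x$,
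\[
\Bigl|\psi(x)-\sum_{1\le|h|\le J}a_h\e(hx)\Bigr|\le\sum_{|h|\le J}b_h\e(hx).
\]
Consequently, for real $x_j$ and nonnegative $v_j$ with $\sum_jv_j\le1$,
\begin{equation}\label{eq:vaaler}
\Bigl|\sum_jv_j\psi(x_j)\Bigr|\le\frac1J+\sum_{h=1}^J\frac2h\Bigl|\sum_jv_j\e(hx_j)\Bigr|.
\end{equation}

\section{Sharpness and location of the threshold}
\label{sec:main}

\subsection{Preliminaries}

The first lemma shows that, with random phases, tasks of small additive dimension release work at a nearly constant rate at \emph{all} times.

\begin{lemma}\label{lem:flat}
Let $S\subseteq[n]$ have additive dimension at most $d$, where $1\le d\le n$. Let $\mathcal V$ be a set of at most $n$ nonnegative vectors indexed by $S$, each with $\|v\|_1\le1$ and $\|v\|_2\le\sigma$. Suppose that the phases are independent and $\E\,\e(h\theta_j)=0$ for $1\le h\le J$. Then, with an absolute constant $C_0$,
\[
\E\max_{v\in\mathcal V}\sup_t\Bigl|\sum_{j\in S}v_j\psi(\lambda_jt-\theta_j)\Bigr|
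\le\frac1J+C_0\,\sigma\sqrt{d\ln(en/d)}\;\ln(eJ).
\]
\end{lemma}

\begin{proof}
Put $K=(en/d)^d$, and note that $K\ge en$.

\emph{There are at most $K$ distinct subset sums of the rates.} For each sum, select the subset $A\subseteq S$ attaining it that has the least binary value $\sum_{j\in A}2^j$. Suppose that the selected family shatters $D$, meaning that every subset of $D$ is the intersection of $D$ with a selected set. If $D$ were not dissociated, it would contain disjoint sets $A,B$ with equal sums, $A$ having the smaller binary value. Take a selected set $R$ with $R\cap D=B$. Then $(R\setminus B)\cup A$ has the same sum as $R$ and a smaller binary value, a contradiction. So no set of size $d+1$ is shattered. By the Sauer--Shelah lemma~\cite{Sauer}, such a family has at most $\sum_{i\le d}\binom ni\le K$ members.

\emph{A set of at most $2K$ times approximates all times.} Regard $t$ as a point of the circle whose length is the hyperperiod, with normalized measure. Expanding the product and applying the Cauchy--Schwarz inequality,
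\[
\int\prod_{j\in S}\cos^2(\pi\lambda_jt)\,dt
=4^{-|S|}\,\#\Bigl\{(A,B):A,B\subseteq S,\ \sum_{j\in A}\lambda_j=\sum_{j\in B}\lambda_j\Bigr\}\ge\frac1K.
\]
Let $\ell(t)=\bigl(\sum_{j\in S}|\e(\lambda_jt)-1|^2\bigr)^{1/2}$. This function is even and subadditive. Since $\cos^2x\le\exp(-\sin^2x)$, the integrand is at most $\exp(-\ell(t)^2/4)$. Hence the set $\mathcal B=\{t:\ell(t)\le2\sqrt{\ln 2K}\}$ has measure at least $1/(2K)$.

Take a maximal set $\mathcal N$ of points whose translates of $\mathcal B$ are disjoint. Then $|\mathcal N|\le2K$, and for every $t$ there is $t'\in\mathcal N$ with $\ell(t-t')\le4\sqrt{\ln2K}$.

\emph{Each harmonic is uniformly small.} Fix $h\le J$ and put $\zeta_j=\e(-h\theta_j)$. Replacing $t$ by $t/h$ and using the Cauchy--Schwarz inequality,
\[
\sup_t\Bigl|\sum_jv_j\e\bigl(h(\lambda_jt-\theta_j)\bigr)\Bigr|
\le\max_{t\in\mathcal N}\Bigl|\sum_jv_j\zeta_j\e(\lambda_jt)\Bigr|+4\sigma\sqrt{\ln2K}.
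\]
As $v$ and $t$ vary, the sums on the right have at most $4Kn\le4K^2$ real and imaginary parts. Each is a sum of independent centered terms bounded by the $v_j$. By Hoeffding's inequality, its absolute value exceeds $x$ with probability at most $2\exp(-x^2/2\sigma^2)$. The expected maximum is therefore $O(\sigma\sqrt{\ln K})$. Summing over $h$ in~\eqref{eq:vaaler} proves the lemma.
\end{proof}

The second lemma holds for \emph{all} phases. If the periods are spread out, a window with a nearly constant release rate is never far away.

\begin{lemma}\label{lem:quiet}
Let $\nu$ be an atomless probability distribution on $(0,1]$, and let $\gamma>0$. There are an integer $L$ and a number $\eta>0$ with the following property. Suppose that all periods lie in $(0,1]$ and
\begin{equation}\label{eq:close}
\sup_y\Bigl|\sum_{j:P_j\le y}w_j-\nu\bigl((0,y]\bigr)\Bigr|\le\eta.
\end{equation}
Then for all phases, all $S\subseteq[n]$, all $s\ge0$ and all $\tau\in[\frac12,1]$, there is $m\in\{1,\dots,L\}$ such that $|F_S|\le\gamma$ on $[s+m\tau,\,s+m\tau+2]$.
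\end{lemma}

\begin{proof}
Take a finite grid $\mathcal X$ in $[0,2]$ that contains both endpoints and has spacing at most $\gamma/2$. Put $\epsilon=\gamma/(2|\mathcal X|)$. It suffices to arrange that
\begin{equation}\label{eq:avg}
\frac1L\sum_{m=1}^L|F_S(t+m\tau)|\le\epsilon\quad\text{for all }t.
\end{equation}
Indeed, summing over $t\in s+\mathcal X$ then yields an $m$ with $|F_S|\le\gamma/2$ on $s+m\tau+\mathcal X$. Between grid points, \eqref{eq:slope} gives $|F_S|\le\gamma$.

Fix an integer $J\ge2/\epsilon$, and let $Z_h(t)=\sum_{j\in S}c_j\e(h(\lambda_jt-\theta_j))$. Since $c_j\le w_j$, summing geometric series gives
\begin{equation}\label{eq:square}
\frac1L\sum_{m=1}^L|Z_h(t+m\tau)|^2
\le\sum_{i,j}w_iw_j\min\Bigl\{1,\frac1{2L\|h\tau(\lambda_i-\lambda_j)\|}\Bigr\}.
\end{equation}
Given $\kappa>0$, choose $B\ge1$ with $\nu((0,1/B])\le\kappa$. Next choose $\delta\in(0,\frac12)$ so that every interval of length $4\delta$ has $\nu$-measure at most $\kappa/(JB+2)$. Finally, take $\eta=\kappa/(2JB+5)$ and $L\ge1/(2\delta\kappa)$.

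Fix $i$ and $h\le J$. The rates $\lambda\in[1,B]$ with $\|h\tau(\lambda_i-\lambda)\|\le\delta$ lie in at most $JB+2$ intervals of length at most $4\delta$, and so do their reciprocals. By~\eqref{eq:close}, the tasks with such rates, together with the tasks with $\lambda_j>B$, have total weight at most $3\kappa$. For every other $j$, the minimum in~\eqref{eq:square} is at most $\kappa$. So~\eqref{eq:square} is at most $4\kappa$.

By~\eqref{eq:vaaler} and the Cauchy--Schwarz inequality, the left side of~\eqref{eq:avg} is at most $\epsilon/2+4\sqrt\kappa\,\ln(eJ)$. A small enough $\kappa$ completes the proof.
\end{proof}

\subsection{Main result}

Let $X$ have a bounded density $f$ on $(0,1]$, and let $X_1,\dots,X_n$ be independent copies of $X$. The integer periods are $T_j=\lceil NX_j\rceil$, where $N$ is an integer and
\[
N\to\infty,\qquad \frac{\ln N}{\ln n}\to\alpha\in[0,\infty].
\]
We rescale time so that $P_j=T_j/N\in(0,1]$.

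Dickman's function $\rho$ is the continuous function with $\rho=1$ on $[0,1]$ and $a\rho'(a)=-\rho(a-1)$ for $a>1$. It decreases to $\rho(\infty)=0$. Dickman's theorem (\cite{Dickman}; see \cite[Chapter III.5]{Tenenbaum}) states that, for fixed $a>0$ and $M\to\infty$, the number of positive integers up to $M$ with no prime factor above $M^{1/a}$ is $(\rho(a)+o(1))M$. We put $\beta=\rho(\alpha)$.

Let $z_-=n/\ln^2n$ and $z_+=n\ln n$. Task $j$ is \emph{smooth} if $\alpha<\infty$ and $T_j$ has no prime factor above $z_-$. It is \emph{free} if $T_j$ has a prime factor above $z_+$ that divides no other task's period. We will see that random offsets keep the smooth tasks spread out forever, while the free tasks eventually line up whatever their offsets. Almost every task is of one of these kinds.

\begin{lemma}\label{lem:types}
If $\varphi$ is bounded and almost everywhere continuous on $(0,1]$, then in probability
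\[
\sum_{j\text{ smooth}}w_j\varphi(P_j)\to\beta\,\E\varphi(X),\qquad
\sum_{j\text{ free}}w_j\varphi(P_j)\to(1-\beta)\,\E\varphi(X).
\]
In particular, the weight of the remaining tasks tends to $0$.
\end{lemma}

\begin{proof}
Let $z$ be $z_-$ or $z_+$. Let $\chi_n(x)$ be $1$ if $\lceil Nx\rceil$ has no prime factor above $z$, and $0$ otherwise. For fixed $t\in(0,1]$ we have $\ln(tN)/\ln z\to\alpha$. Dickman's theorem, the continuity of $\rho$ and monotonicity in $z$ give $\int_0^t\chi_n\to\beta t$. Approximation by step functions then gives $\int\chi_n\varphi f\to\beta\int\varphi f$.

Since $\varphi(\lceil Nx\rceil/N)\to\varphi(x)$ almost everywhere, it follows that
\[
\E[\chi_n(X_j)\varphi(P_j)]\to\beta\,\E\varphi(X),\qquad
\E[(1-\chi_n(X_j))\varphi(P_j)]\to(1-\beta)\,\E\varphi(X).
\]
By Chebyshev's inequality, the corresponding weighted sums have these limits in probability. With $z=z_-$ this proves the first claim, which is trivial if $\alpha=\infty$.

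With $z=z_+$ it proves the second claim for the tasks whose periods have a prime factor above $z_+$. Condition on $T_j$ having largest prime factor $p>z_+$. The probability that $p$ divides another period is at most $n\|f\|_\infty/p\le\|f\|_\infty/\ln n$. So the expected weight of such tasks that are not free tends to $0$.
\end{proof}

For $x,y\ge0$ define
\[
G_\beta(x,y)=\E\Bigl[\Bigl(\beta x+(1-\beta)X\bigl(\lfloor x/X\rfloor+1\bigr)\Bigr)\mathbf 1_{X\le y}\Bigr].
\]
This is the demand, per unit of utilization, of the tasks with period at most $y$ in a window of length $x$, when a fraction $\beta$ of them arrives at a constant rate and the rest arrive together. Because $X$ has a density, $G_\beta$ is continuous by dominated convergence.

\begin{theorem}\label{th:main}
Let $X$ have a bounded density on $(0,1]$, and suppose that $N\to\infty$ and $\ln N/\ln n\to\alpha\in[0,\infty]$. Then the periods $\lceil NX_j\rceil$ have a sharp threshold $U^*$, given by
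\begin{equation}\label{eq:formula}
\frac1{U^*}=\sup_{0<y\le1}\ \inf_{0<x\le y}\frac{G_\beta(x,y)}{x},\qquad\beta=\rho(\alpha).
\end{equation}
In particular,
\[
\frac1{U^*}=
\begin{cases}
\rho(\alpha)+(1-\rho(\alpha))\,\pi/\sqrt6 & \text{if $X$ is uniform on $(0,1]$,}\\[2pt]
\rho(\alpha)+(1-\rho(\alpha))/\ln2 & \text{if $X$ is log-uniform on $[\frac12,1]$.}
\end{cases}
\]
\end{theorem}

\begin{proof}
Since $G_\beta(x,1)\ge x$, we have $U^*\le1$. If $\beta=1$, then $U^*=1$.

\emph{Below the threshold.} Let $U<U^*$. Choose $y_0\in(0,1)$ with $\Pr(X\le y_0)<\frac12$. With high probability, the tasks with period at most $y_0$ have utilization at most $\frac12$. For such a task $k$, the tasks with period at most $P_k$ release at most
\[
\sum_{j:P_j\le P_k}c_j\lceil P_k/P_j\rceil\le2P_k\sum_{j:P_j\le P_k}u_j\le P_k
\]
work in any interval $[s,s+P_k)$. By Lemma~\ref{lem:busy}(a), task $k$ meets its deadlines.

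For each $y\in[y_0,1]$, formula~\eqref{eq:formula} and continuity provide numbers $0<x<y<y'$ with $UG_\beta(x,y')<x$. Finitely many of the intervals $(x,y')$ cover $[y_0,1]$. Fix one of them. Among the tasks with period at most $y'$, let $S$ be the smooth ones and $R$ the others. By~\eqref{eq:work}, for all $s\ge0$,
\begin{equation}\label{eq:upper}
W_{S\cup R}[s,s+x)\le U_Sx+\sum_{j\in R}c_j\bigl(\lfloor x/P_j\rfloor+1\bigr)+2\sup_t|F_S(t)|.
\end{equation}
By Lemma~\ref{lem:types}, the sum of the first two terms tends to $UG_\beta(x,y')$ in probability.

The last term is zero if $\alpha=\infty$. Otherwise, let $M$ be the least common multiple of the $T_j$, $j\in S$. It is a product of at most $z_-$ prime powers, each at most $N$. So $\ln M\le z_-\ln N=o(n)$. The rates in $S$ are $(M/T_j)(N/M)$, and~\eqref{eq:dim} shows that $S$ has additive dimension $o(n)$. Condition on the periods and on weights satisfying~\eqref{eq:light}, and apply Lemma~\ref{lem:flat} to the vector $(c_j)_{j\in S}$. We get $\E\sup_t|F_S(t)|\le1/J+o(1)$ for every fixed $J$.

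Thus the right side of~\eqref{eq:upper} is less than $x$ with high probability. By Lemma~\ref{lem:busy}(a), every task with period in $(x,y')$ then meets its deadlines. A union bound over the finite cover finishes this direction.

\emph{Above the threshold.} Let $U^*<U\le1$, so that $\beta<1$. There is $y\in(0,1]$ with $UG_\beta(x,y)>x$ for all $x\in(0,y]$. In particular $\Pr(X\le y)>0$, and so $G_\beta(0,y)>0$. By compactness, there is $\gamma>0$ with $UG_\beta(x,y)\ge x+4\gamma$ on $[0,y]$.

Among the tasks with period at most $y$, let $R_0$ be the free ones and $S_0$ the others. By Lemma~\ref{lem:types},
\[
U_{S_0}x+\sum_{j\in R_0}c_j\bigl(\lfloor x/P_j\rfloor+1\bigr)\to UG_\beta(x,y)
\]
in probability. The convergence is uniform on $[0,y]$, because the functions on the left are monotone and the limit is continuous. For the same reason, \eqref{eq:close} holds with high probability, with $\nu$ the distribution of $X$. Assume from now on that~\eqref{eq:light} and~\eqref{eq:close} hold, that the uniform error above is at most $\gamma/2$, and that $n$ is large. These conditions do not involve phases or priorities.

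Fix any phases and any priority order. Let $k$ be the task of lowest priority in $R_0\cup S_0$, and put $R=R_0\setminus\{k\}$ and $S=S_0\setminus\{k\}$. Task $k$ contributes at most $2u_k\le\gamma/2$ to the last display. Hence
\begin{equation}\label{eq:excess}
U_Sx+\sum_{j\in R}c_j\bigl(\lfloor x/P_j\rfloor+1\bigr)\ge x+3\gamma\qquad(0\le x\le y).
\end{equation}
Apply Lemma~\ref{lem:quiet} from a release time of $k$, with $\tau\in[\frac12,1]$ a multiple of $P_k$. We obtain a release time $s_1$ of $k$ such that $|F_S|\le\gamma$ on $[s_1,s_1+2]$.

We now line up the free tasks. For $j\in R$, let $M_j$ be the least common multiple of the $T_i$ with $i\ne j$. Advancing time by $M_j/N$ leaves every task other than $j$ at the same position within its period. Modulo $T_j$, the multiples of $M_j$ run through all multiples of $\gcd(M_j,T_j)$, and $\gcd(M_j,T_j)\le T_j/z_+$ because $j$ is free. Put $g=1/z_+$. Add to $s_1$ a suitable multiple of $M_j/N$ for each $j\in R$, and then a multiple of the hyperperiod. This gives a time $s\ge1$ such that
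\begin{itemize}
\item task $k$ releases a job at $s$;
\item $|F_S|\le\gamma$ on $[s,s+2]$;
\item every task of $R$ releases a job in $[s-g,s)$.
\end{itemize}
Each $j\in R$ then releases at least $\lfloor x/P_j\rfloor+1$ jobs in $[s-g,s+x)$. Also $W_S[s,s+x)\ge U_Sx-2\gamma$ for $0\le x\le y$. With~\eqref{eq:excess}, this gives
\[
W_{R\cup S}[s-g,s+x)\ge x+\gamma>x+g\qquad(0\le x\le y).
\]
By Lemma~\ref{lem:busy}(b), task $k$ does not run during $[s,s+y]$. Since $P_k\le y$, it misses a deadline.

\emph{The two examples.} For $x\le y$ we have $G_\beta(x,y)/x=\beta\Pr(X\le y)+(1-\beta)G_0(x,y)/x$ and
\[
G_0(x,y)=\E[X\mathbf 1_{X\le y}]+\sum_{m\ge1}\E[X\mathbf 1_{X\le x/m}].
\]
For uniform $X$ this equals $y^2/2+\pi^2x^2/12$. The ratio $G_0(x,y)/x$ is least at $x=y\sqrt6/\pi$, where it equals $y\pi/\sqrt6$. The supremum in~\eqref{eq:formula} is attained at $y=1$.

For log-uniform $X$, the density is $1/(t\ln2)$ on $[\frac12,1]$. Only $y\ge\frac12$ matters, and there
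\begin{equation}\label{eq:logu}
G_0(x,y)=\bigl(y-1+\max\{x,\tfrac12\}\bigr)/\ln2\qquad(0\le x\le y\le1).
\end{equation}
The least value of $G_0(x,y)/x$ is $(2y-1)/\ln2$, attained at $x=\frac12$. Again the supremum is attained at $y=1$.
\end{proof}

\begin{table}[htb]
\centering
\begin{tabular}{lccccc}
\hline
$\alpha$ & $\le1$ & $1.5$ & $2$ & $3$ & $\infty$\\
\hline
Uniform on $(0,1]$ & $1$ & $0.897$ & $0.836$ & $0.788$ & $0.780$\\
Log-uniform on $[\frac12,1]$ & $1$ & $0.848$ & $0.765$ & $0.704$ & $0.693$\\
\hline
\end{tabular}
\caption{Thresholds for $n$ tasks with integer periods up to $n^{\alpha}$}
\label{tab:values}
\end{table}

\begin{remark}[The role of the clock]
For $\beta=0$, formula~\eqref{eq:formula} is the limiting form of the synchronous time-demand test of~\cite{LSD}. So the benefit of offsets vanishes when $\alpha=\infty$. Along each row of Table~\ref{tab:values}, the rescaled periods have the same limiting distribution. Only the resolution at which they are specified changes.
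\end{remark}

\begin{remark}[Integer offsets]
The theorem also holds if the random offset of task $j$ is uniform on the integers $0,\dots,T_j-1$ before rescaling. In that case $\E\,\e(h\theta_j)=0$ for $1\le h<T_j$. For fixed $J$, the tasks with $T_j\le J$ have vanishing weight, and they can be moved from $S$ to $R$ in~\eqref{eq:upper}.
\end{remark}

\section{Thresholds for prescribed periods}
\label{sec:prescribed}

\subsection{A utilization bound}

Lemma~\ref{lem:flat} gives a guarantee in which only the offsets are random.

\begin{theorem}\label{th:bound}
There is an absolute constant $C$ with the following property. Consider any $n$ tasks with rational periods and additive dimension $d$, and put $r=\|u\|_2\sqrt{d\ln(en/d)}$. Suppose that $r\le1$ and, for some $\epsilon>0$,
\[
U\le1-Cr\ln(e/r)-\epsilon.
\]
Then the rate monotonic policy with random phases meets all deadlines with probability at least $1-\exp\bigl(-\epsilon^2/(2\|u\|_2^2)\bigr)$.
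\end{theorem}

\begin{proof}
Number the tasks in rate monotonic order, and let
\[
\Delta=\max_k\sup_t|F_{[k]}(t)|/P_k.
\]
By~\eqref{eq:work} and Lemma~\ref{lem:busy}(a) with $x=P_k$, all deadlines are met if $U+2\Delta\le1$.

For $j\le k$ we have $c_j/P_k\le u_j$. Apply Lemma~\ref{lem:flat} to the $n$ vectors $(\mathbf 1_{j\le k}\,c_j/P_k)_j$, with $\sigma=\|u\|_2$ and $J=\lceil1/r\rceil$. This gives $2\E\Delta\le Cr\ln(e/r)$. Changing $\theta_j$ alone changes $\Delta$ by at most $u_j$. The bounded differences inequality~\cite{McDiarmid} therefore gives $\Pr(\Delta>\E\Delta+x)\le\exp(-2x^2/\|u\|_2^2)$. Take $x=\epsilon/2$.
\end{proof}

\subsection{When the threshold equals one}

Small additive dimension is also necessary, provided that the periods are distinct and spread out.

\begin{theorem}\label{th:criterion}
For each $n$, let $n$ distinct rational periods in $(0,1]$ be given, with additive dimension $d_n$. Suppose that their empirical distribution converges weakly to an atomless probability distribution $\nu$ on $(0,1]$. Let the utilizations be as in Section~\ref{sec:model}.
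\begin{enumerate}
\item[(i)] If $d_n=o(n)$, the periods have sharp threshold $1$.
\item[(ii)] For every $\delta>0$ there is $U_0<1$, depending only on $\delta$, $\nu$ and the distribution of $V$, with the following property. For fixed $U>U_0$, along any subsequence with $d_n\ge\delta n$, with high probability the task set is not static-priority feasible.
\end{enumerate}
\end{theorem}

\begin{proof}
Part (i) follows from Theorem~\ref{th:bound}, since~\eqref{eq:light} and $d_n=o(n)$ give $r\to0$. For part (ii), let $\frac12\le U\le1$ and let $n$ be large.

\emph{Choosing rates that cannot be canceled.} Take an integer $B$ with $\nu((0,1/B])<\delta/2$. There is a dissociated set of at least $\delta n/2$ tasks with periods above $1/B$. For each task $j$ in it, let $h_jP_j$ be the largest integer multiple of $P_j$ that is a period. Since $1\le h_j\le B$, at least $\delta n/(2B)$ of these tasks share a value $h_j=h^*$. Let $D$ consist of the tasks with the corresponding periods $h^*P_j$.

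The set $D$ is dissociated, its rates are less than $B$, and the period of a task in $D$ divides no other task's period. The last property uses that the periods are distinct.

Choose $v>0$ with $\Pr(V<v)<\delta/(4B)$. With high probability, fewer than $\delta n/(4B)$ of the $V_j$ are below $v$, and $\sum_jV_j\le2n\E V$. Then $\sum_{j\in D}c_j\ge a$ for a constant $a\in(0,1]$ that depends only on $\delta$, $\nu$ and the distribution of $V$. Put $\gamma=a^2/(5\pi^4B)$, and take $L$ and $\eta$ from Lemma~\ref{lem:quiet}. Chebyshev's inequality and monotonicity in $y$ show that~\eqref{eq:close} holds with high probability. Assume these events and~\eqref{eq:light}, and fix any phases and priorities.

\emph{The function $F=F_{[n]}$ takes a value at most $-3\gamma$.} Let $\bar F(t)$ be the average of $F$ over the interval of length $1/(2B)$ centered at $t$. Write $A(\xi)$ for the Fourier coefficient of $\bar F$ at frequency $\xi$, over a hyperperiod. The function $\psi$ has mean zero, and its $h$th Fourier coefficient has modulus $1/(2\pi|h|)$. Averaging multiplies the coefficient at $\xi$ by $\sin(\pi\xi/2B)/(\pi\xi/2B)$.

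For $j\in D$, only task $j$ contributes at frequency $\lambda_j$, and the multiplier there is at least $2/\pi$. Using also that all rates are at least $1$, we have
\[
A(0)=0,\qquad\sum_{j\in D}|A(\lambda_j)|\ge\frac a{\pi^2},\qquad
\sum_\xi|A(\xi)|\le\sum_jc_j\sum_{h\ne0}\frac{B}{\pi^2h^2}\le\frac B3.
\]
For $0<\epsilon\le1$ and real $\omega_j$, consider the Riesz product
\[
Q(t)=\prod_{j\in D}\bigl(1+\epsilon\cos2\pi(\lambda_jt-\omega_j)\bigr)
=1+\epsilon\sum_{j\in D}\cos2\pi(\lambda_jt-\omega_j)+Q_2(t).
\]
It is nonnegative, and it has mean $1$ because $D$ is dissociated.

Every Fourier coefficient of $Q_2$ has modulus at most $\epsilon^2$. To see this, expand the product into exponentials, and compare it term by term with the product for $\epsilon=1$ and all $\omega_j=0$. In that product all terms have positive coefficients, and their sum at any one frequency is at most $1$, since the product is a probability density. Each term of $Q_2$ is smaller in modulus by a factor of at least $\epsilon^{-2}$.

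Choose $\omega_j$ so that $\bar F(t)\cos2\pi(\lambda_jt-\omega_j)$ has mean $-|A(\lambda_j)|$, and take $\epsilon=a/(\pi^2B)$. The mean of $\bar FQ$ is then at most
\[
-\frac{\epsilon a}{\pi^2}+\frac{\epsilon^2B}3=-\frac{2a^2}{3\pi^4B}<-3\gamma.
\]
So $\bar F$, and hence $F$, takes a value below $-3\gamma$. Fix $s\ge0$ with $F(s)\le-3\gamma$.

\emph{A deadline is missed.} Lemma~\ref{lem:quiet}, with $\tau=1$, gives an interval $I\subseteq[s,s+L+2]$ of length $2$ on which $|F|\le\gamma$. Set $U_0=1-\gamma/(L+2)$, which exceeds $\frac12$. If $U>U_0$, then for all $t\in I$,
\[
W_{[n]}[s,t)\ge U(t-s)+2\gamma\ge t-s+\gamma.
\]
The task $k$ of lowest priority contributes at most $u_k(L+3)<\gamma$ to this work. By Lemma~\ref{lem:busy}(b), it does not run during $I$. But $I$ contains both the release time and the deadline of one of its jobs.
\end{proof}

\begin{remark}
Part (ii) needs some condition on the spread of the periods. If all periods lie in $[1-\epsilon,1]$ and $U\le1-\epsilon$, then Lemma~\ref{lem:busy}(a) with $x=1-\epsilon$ shows that all deadlines are met, whatever the dimension.
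\end{remark}

\section{A threshold for efficient tests}
\label{sec:hard}

Random offsets work with high probability, but a hard real-time system needs a certificate for the offsets that were actually drawn. Consider a test that receives periods, execution times and phases. Call it \emph{sound} if it accepts only when some static priority order meets all deadlines with the given phases. The test $U\le\ln2$ is sound~\cite{LL}.

We use the following model, denoted $\mathcal E(n,U)$. Let $H=2^{\lfloor\sqrt n\rfloor}$. Draw the $X_j$ independently and log-uniformly from $[\frac12,1]$, and round them so that $H$ is a common multiple of the periods:
\[
a_j=\lceil H/X_j\rceil,\qquad P_j=H/a_j,\qquad u_j=U/n.
\]
The phases are independent and uniform on $\{0,1/H,\dots,(H-1)/H\}$. For fixed rational $U$, each task is described by $O(\sqrt n)$ bits.

\begin{assumption}[Learning With Errors]\label{as:lwe}
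For each $m$, let $p$ be the least prime that is at least $m^3$. Let $\chi$ be the centered Gaussian distribution with standard deviation $m$, rounded to the nearest integer. Independently draw $\mathbf s\sim\chi^m$ and, for $1\le j\le8m^3$, uniform vectors $\mathbf x_j\in\mathbb Z_p^m$ and errors $\xi_j\sim\chi$. Every family of circuits of size polynomial in $m$ has advantage $o(1)$ in distinguishing the pairs $(\mathbf x_j,\langle\mathbf x_j,\mathbf s\rangle+\xi_j\bmod p)$ from independent uniform pairs.
\end{assumption}

This is a standard form of Regev's assumption~\cite{Regev}, with the secret drawn from the error distribution as in~\cite{ACPS}.

\begin{theorem}\label{th:hard}
Fix a rational $U$ with $\ln2<U<1$.
\begin{enumerate}
\item[(i)] With high probability, the rate monotonic policy meets all deadlines of an instance from $\mathcal E(n,U)$.
\item[(ii)] Under Assumption~\ref{as:lwe}, every sound polynomial-time test accepts an instance from $\mathcal E(n,U)$ with probability $o(1)$.
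\end{enumerate}
\end{theorem}

\begin{proof}
The rates are $a_j/H$ with $a_j\le2H$, so the additive dimension is $O(\sqrt n)$ by~\eqref{eq:dim}. The phases satisfy the hypothesis of Lemma~\ref{lem:flat} for every $J<H$. Hence the quantity $\Delta$ in the proof of Theorem~\ref{th:bound} tends to $0$ in probability. This proves (i).

For (ii), we hide in the phases a time at which all tasks are released almost together. Put $m=\lfloor n^{1/3}\rfloor$ and $q=p^m$. Then $n\le8m^3$, and $nq/H\to0$ because $\ln q=O(n^{1/3}\ln n)$.

\emph{The reduction.} We are given pairs $(\mathbf x_j,b_j)$, $j\le n$, with entries in $\{0,\dots,p-1\}$. Index the coordinates of vectors by $0,\dots,m-1$. Independently draw $a_j$ as in the model and $\omega_j$ uniform on $[0,1)$. Define
\[
A_j=\sum_{i=0}^{m-1}x_{j,i}\,p^i,\qquad
a'_j=q\lfloor a_j/q\rfloor+A_j,\qquad
\theta_j=\frac1H\Bigl\lfloor\frac{H(b_j+\omega_j)}p\Bigr\rfloor.
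\]
The instance has periods $P_j=H/a'_j$, utilizations $U/n$ and phases $\theta_j$.

For both kinds of pairs, $A_j$ is uniform on $\{0,\dots,q-1\}$. So the mass function of $a'_j$ is that of $a_j$, averaged over blocks of length $q$. The mass function of $a_j$ is $\log_2(a/(a-1))$ for $H<a\le2H$. It is monotone on this range and at most $2/H$, so averaging changes it by $O(q/H)$ in total variation. Thus the joint distribution of the periods is within $o(1)$ of that in $\mathcal E(n,U)$.

If the pairs are uniform, the phases are uniform on the required grid and independent of the periods. The whole instance is then within $o(1)$ of $\mathcal E(n,U)$ in total variation.

\emph{The hidden instant.} Suppose instead that $b_j\equiv\langle\mathbf x_j,\mathbf s\rangle+\xi_j\pmod p$. Let $Y=\sum_ls_lp^{m-1-l}$, and choose $t_0\ge1$ congruent to $HY/q$ modulo $H$. Modulo $1$,
\[
\lambda_jt_0\equiv\frac{A_jY}{q}=\sum_{i,l}x_{j,i}\,s_l\,p^{\,i-l-1}.
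\]
The terms with $i>l$ are integers. Those with $i=l$ sum to $\langle\mathbf x_j,\mathbf s\rangle/p$. Those with $i<l$ have total absolute value at most $\|\mathbf s\|_1/p$. Therefore
\[
\|\lambda_jt_0-\theta_j\|\le\frac{\|\mathbf s\|_1+|\xi_j|+1}{p}+\frac1H.
\]
With high probability all $|s_l|$ and $|\xi_j|$ are at most $m\ln m$, and all periods lie in $[\frac12,1]$. The bound is then $O(\ln m/m)$. So there are $g=O(\ln m/m)$ and a time $t_1$ such that every task releases a job in $[t_1-g,t_1)$. Call these jobs \emph{marked}.

\emph{No priority order succeeds.} Put $\gamma=(U/\ln2-1)/4>0$. By the law of large numbers, monotonicity in $x$ and~\eqref{eq:logu}, with high probability
\begin{equation}\label{eq:planted}
\sum_jc_j\bigl(\lfloor x/P_j\rfloor+1\bigr)\ge\frac{U\max\{x,\frac12\}}{\ln2}-\gamma\ge x+\gamma\qquad(0\le x\le1).
\end{equation}
Fix any priority order, and let $n$ be large. The marked jobs have total size at least $\gamma>g$, so some of them are unfinished at $t_1$. Let $k$ be the task of lowest priority whose marked job is unfinished at $t_1$. The tasks below $k$ completed their marked jobs within $[t_1-g,t_1]$, so their execution times sum to at most $g$.

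Since $\lfloor x/P_j\rfloor+1\le3$, task $k$ and the tasks below it contribute at most $3g+3/n$ to~\eqref{eq:planted}. For every $x\in[0,1]$, the tasks above $k$ therefore release at least
\[
x+\gamma-3g-3/n>x+g
\]
work in $[t_1-g,t_1+x)$. By Lemma~\ref{lem:busy}(b), task $k$ does not run during $[t_1,t_1+1]$, and its marked job misses its deadline.

A sound test thus accepts with probability $o(1)$ when the pairs have a secret. Suppose that it accepts $\mathcal E(n,U)$ with probability at least some $\delta>0$ for infinitely many $n$. Then the reduction, followed by the test, distinguishes the two kinds of pairs with advantage $\delta-o(1)$ for infinitely many $m$. Fixing the auxiliary variables $a_j$ and $\omega_j$ by averaging gives circuits of polynomial size, contrary to Assumption~\ref{as:lwe}.
\end{proof}

\section{Related work}
\label{sec:related}

The question of sharp utilization thresholds is taken from Gopalakrishnan~\cite{G}; our proofs do not use the results of that article. The use of a law of large numbers in the time-demand test goes back to Lehoczky, Sha and Ding~\cite{LSD}, and we do not claim the synchronous limit as new. The random utilizations include those of Bini and Buttazzo~\cite{BB}. Random phases have long been studied in queueing models with periodic sources~\cite{RV}. There the quantity of interest is the backlog at a typical time, whereas we require every deadline to be met.

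For tasks with offsets, Leung and Whitehead~\cite{LW} showed that monotonic priorities need not be optimal, and they proved worst-case hardness through simultaneous congruences. Audsley~\cite{Audsley} gave an optimal priority assignment method. Goossens and Devillers~\cite{GD} and Goossens~\cite{Goossens} studied offsets chosen by the designer. The latter work uses greatest common divisors to identify equivalent offsets, and our alignment of the free tasks rests on the same observation. We know of no earlier determination of the utilization that optimal offsets achieve for large random task sets.

The harmonic analysis that we use has classical sources. The link between dissociated subsets and the size of random trigonometric sums comes from Pisier's work on Sidon sets~\cite{Pisier}. Lemma~\ref{lem:flat} is a version of that principle for sawtooth functions. The Riesz product estimate in Theorem~\ref{th:criterion} is a standard device in the same theory, and we make no claim of novelty for the count of subset sums.

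Ekberg~\cite{Ekberg} proved that exact rate monotonic analysis of synchronous tasks is NP-hard when the utilization is bounded by any constant above $\ln2$. That is a worst-case result, and the synchronous problem has an approximation scheme in terms of processor speed~\cite{FB}. Theorem~\ref{th:hard} needs a stronger assumption, but it gives an average-case gap that spans the whole interval from $\ln2$ to $1$. The encoding of a vector by base-$p$ digits in its proof is adapted from the trade-off between dimension and modulus of Brakerski, Langlois, Peikert, Regev and Stehl\'e~\cite{BLPRS}.

\section{Conclusions}
\label{sec:concl}

With offsets, the utilization threshold of static priority scheduling is an arithmetic quantity. For random integer periods it is determined by the density of smooth numbers, and random offsets with rate monotonic priorities attain it. For distinct, well-spread periods it equals $1$ exactly when the rates have sublinear additive dimension. Under Learning With Errors, there are random workloads for which efficient tests can certify none of the utilization that offsets recover.

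Several questions remain. We have not bounded the width of the threshold interval or the rate of convergence in Theorem~\ref{th:main}, so Table~\ref{tab:values} gives limits and not predictions for a few dozen tasks. We do not know whether Theorem~\ref{th:criterion}(ii) holds when periods may repeat. Theorem~\ref{th:hard} uses periods with $O(\sqrt n)$ bits, and it would be useful to know whether certification is already hard for integer periods of polynomial size.

\end{document}
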